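# On Estimating the Average Degree in Few Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta, Kumar, and Sarlós estimate the average degree of a graph, known to lie in $[L,U]$, by sampling nodes with probability proportional to their degree plus a chosen constant. We determine the worst-case sample complexity of this problem when the samples are requested in $k$ rounds. The bounds are tight up to absolute constants for every $k$, accuracy $\epsilon\le 1/10$, failure probability $\delta\le 1/3$, and range with $L\ge1$ and $U\ge16L$. They cover both a fixed sample budget and the expected number of samples.

For example, let $L=1$, $\delta=1/U$, and let $\epsilon$ be constant. The earlier algorithm uses $O(\log^2U)$ samples and can be run in two rounds. We show that the optimal fixed budget for $k$ rounds is $\Theta((\log U)^{1+1/(2^k-1)})$, and that three rounds suffice for $\Theta(\log U)$ samples in expectation.

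## 1. INTRODUCTION

The average degree $d$ of a large network often has to be estimated from a small sample of its nodes. Uniform samples miss the hubs, and degree-proportional samples miss the nodes of low degree. Dasgupta, Kumar, and Sarlós [5] proposed sampling from the distribution $\mathcal D_c$, which picks $v$ with probability proportional to $\deg(v)+c$. It is the stationary distribution of a random walk with added self-loops, and it is most useful when $c$ is close to $d$.

Suppose that $L\le d\le U$, and write
$$\ell=\ln(U/L),\qquad \Lambda=\ln(1/\delta).$$
The main result of [5], Theorem 17, gives a $(1\pm O(\epsilon))$-approximation with probability $1-\delta$ from
$$O\big(\Lambda/\epsilon^2+\ell(\Lambda+\log\ell)\big) \tag{1}$$
samples. Their algorithm tests a predetermined list of values of $c$ and then samples at the value it selects, so it can be run in two rounds. Binary search would save samples, but each step would have to wait for the previous one. Since walks within a round can run in parallel, both rounds and samples matter.

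**Our contributions.** We find the optimal tradeoff between the two. Throughout, we assume
$$0<\epsilon\le1/10,\qquad 0<\delta\le1/3,\qquad L\ge1,\qquad U\ge16L.$$
Define
$$\phi(h,N)=(1+N/h)^h,\qquad \phi(0,N)=1,\qquad z_j(N)=\frac{\Lambda}{N}\Big(\frac{\epsilon N}{\Lambda}\Big)^{2^j}.$$
Let $N_k$ be the least integer $N\ge\Lambda/\epsilon^2$ such that
$$\ell\le\phi(k-j,N)\,z_j(N) \tag{2}$$
for all $1\le j\le k$. Define $\overline N_k$ in the same way, requiring (2) only for $1\le j\le\min(k,2)$.

THEOREM 1. *For every $k\ge1$, the number of samples needed to compute in $k$ rounds a $(1\pm\epsilon)$-approximation of $d\in[L,U]$, with probability $1-\delta$ on every such graph, is $\Theta(N_k)$ with a fixed budget and $\Theta(\overline N_k)$ in expectation. The implied constants are absolute.*

| Rounds | Optimal number of samples, up to constants |
|---|---|
| 1 | $\ell\Lambda/\epsilon^2$ |
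| 2 | $\Lambda/\epsilon^2+(\ell\Lambda/\epsilon^2)^{1/2}+(\ell\Lambda^3/\epsilon^4)^{1/3}$ |
| 3, in expectation | $\Lambda/\epsilon^2+(\ell\Lambda/\epsilon^2)^{1/3}+(\ell\Lambda^3/\epsilon^4)^{1/4}$ |
| 3, fixed budget | the previous row plus $(\ell\Lambda^7/\epsilon^8)^{1/7}$ |
| at least $1+\log_2\ell$ | $\Lambda/\epsilon^2+\log\ell$ |

Table 1: Special cases of Theorem 1, derived in Section 6.

The two-round bound is never worse than (1). For constant $\epsilon$ and $\delta$ it replaces $\ell\log\ell$ by $\sqrt\ell$ without adding a round.

The lower bounds hold on sufficiently large connected graphs whose number of nodes is known. If disconnected graphs are allowed, they also hold for much stronger samplers, which may weight a node by any function of the structure of its component and which reveal that component. In this worst-case sense, seeing neighbors of neighbors, a possibility raised in [5], does not help.

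## 2. RELATED WORK

**Average degree.** Feige [6] and Goldreich and Ron [7] studied estimation from uniformly sampled nodes. Weighted samples and random edges were considered in [12, 2, 1]. In these models the worst-case cost is polynomial in the number of nodes. Chierichetti and Haddadan [4] proved lower bounds for the model in which every step of a crawl is charged. Like Theorem 17 of [5], we count samples and not walk steps. To our knowledge, (1) is the best published bound for the samplers $\mathcal D_c$.

**Estimation from binary responses.** We show that the problem is equivalent to estimating the location of a logistic response curve, known in educational testing as the Rasch model. Sequential designs for such models are studied in [3, 10], and our one-round estimator solves the usual likelihood equation [3]. The last row of Table 1 is what noisy binary search [9] leads one to expect. Lau and Scarlett [11] proved analogues of the first and last rows for one-bit mean estimation, using localization followed by refinement. Our contribution is the tradeoff between these two extremes, including its dependence on $\delta$ and on how samples are counted.

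**Limited adaptivity.** The value of adaptivity has also been studied for hidden set sizes [14] and partition functions [8]. Schedules based on repeated squaring, and the resulting exponents $1/(2^k-1)$, are familiar from batched bandits [13].

## 3. PRELIMINARIES

Let $G$ be a simple undirected graph with $n$ nodes and average degree $d$. For any $c>0$, a sample from $\mathcal D_c$ returns a node $v$ and its degree with probability $(\deg(v)+c)/(n(d+c))$. Samples are independent.

In one *round*, an algorithm lists values of $c$, with repetitions allowed, and receives one sample for each. The list and its length may depend on earlier rounds. A $k$-round algorithm never uses more than $k$ rounds. It has *fixed budget* $N$ if it never takes more than $N$ samples. It has *expected cost* $N$ if it takes at most $N$ samples in expectation on every graph with $d\in[L,U]$.

Let $\psi(u)=\ln(1+e^u)$ and $\sigma(u)=\psi'(u)=1/(1+e^{-u})$. The Smooth estimator of [5] rests on the following identity, which we write on a logarithmic scale:
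$$\mathrm E_{v\sim\mathcal D_c}\Big[\frac{\deg(v)}{\deg(v)+c}\Big]=\frac{d}{d+c}=\sigma(\ln d-\ln c). \tag{3}$$

For $N\ge\Lambda/\epsilon^2$, the numbers $z_j=z_j(N)$ satisfy
$$z_0=\epsilon,\qquad z_1\ge1,\qquad z_{j+1}=(N/\Lambda)z_j^2\ge2z_j. \tag{4}$$
Also, $z_j(tN)\ge t\,z_j(N)$ for $j,t\ge1$. The function $\phi$ is nondecreasing in both arguments, is at most $e^N$, and satisfies
$$(1+m)\,\phi(h,N-m)\le\phi(h+1,N)\le(1+N)\,\phi(h,N)\qquad(0\le m\le N). \tag{5}$$
The first inequality in (5) is the AM–GM inequality.

THEOREM 2 (BRETAGNOLLE–HUBER; SEE [15]). *For probability measures $P,Q$ and any event $F$, we have $P(F)+Q(F^c)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$.*

## 4. THE ESTIMATORS

In this section $\theta=\ln d$. All our algorithms are built from one routine, Sweep. It takes an interval $I=[a,a+w]$, an accuracy $\eta$, and a confidence parameter $\lambda$, and pools samples taken across the whole interval.

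**Algorithm 1: Sweep$(I,\eta,\lambda)$**

1. Let $r=\lceil w\max(2/\eta,\,48\lambda/\eta^2)\rceil$ and $x_i=a+iw/r$ for $0\le i\le r$.
2. In one round, draw $v_i\sim\mathcal D_{e^{x_i}}$ for every $i$. Let $X_i=\deg(v_i)/(\deg(v_i)+e^{x_i})$.
3. Let $S=\sum_iX_i$ and $\mu(t)=\sum_i\sigma(t-x_i)$. Return the $\hat\theta\in I$ that minimizes $|\mu(\hat\theta)-S|$.

Funnel is our algorithm for a fixed budget. Its early rounds shrink the interval by a common factor, and its last $J$ rounds follow the recurrence (4) backwards.

**Algorithm 2: Funnel**, with $N=N_k$ and $z_j=z_j(N)$

1. Let $J$ be the least $j\in\{1,\dots,k\}$ with $z_j\ge\Lambda$, or $J=k$ if there is none. Let $h=\min(k-J,N)$. If $h>0$, let $q=1+2N/h$.
2. Let $y_i=2^iz_i$ for $0\le i\le J$, and $y_i=q^{i-J}y_J$ for $J<i\le J+h$. Let $I=[\ln L,\ \ln L+y_{J+h}]$.
3. For $i=J+h,\dots,1$, compute $\hat\theta=\text{Sweep}(I,\ y_{i-1}/2,\ (i+1)\Lambda)$ and replace $I$ by the interval of length $y_{i-1}$ centered at $\hat\theta$.
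4. Return $e^{\hat\theta}$.

Multiscale is our algorithm for expected cost when $k\ge3$. Its first $k-2$ rounds may err with probability much larger than $\delta$. Round $k-1$ turns such errors into extra cost in the last round.

**Algorithm 3: Multiscale**, with $N=\overline N_k$ and $z_j=z_j(N)$

1. Let $W=\min(z_2,2Nz_1)$, $h=\min(k-2,N)$, $q=1+2N/h$, and $I=[\ln L,\ \ln L+q^hW]$.
2. For $y=q^{h-1}W,\dots,qW,W$, replace $I$ by the interval of length $y$ centered at $\text{Sweep}(I,y/2,y)$.
3. Let $s^*$ be the least nonnegative integer with $2^{s^*}W\ge48N$. For $0\le s\le s^*$, let $I_s$ be concentric with $I$ and have length $8\cdot2^sW$, and let $\eta_s=2^sz_1$. In one round, compute all $\hat\theta_s=\text{Sweep}(I_s,\eta_s,(s+3)\Lambda)$.
4. Call $s$ *accepted* if $\hat\theta_s$ is farther than $\eta_s$ from both endpoints of $I_s$. Let $K=[\hat\theta_s-\eta_s,\hat\theta_s+\eta_s]$ for the least accepted $s$. If there is none, let $K=[\ln L,\ln U]$.
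5. Return $\exp(\text{Sweep}(K,\epsilon/2,2\Lambda))$.

### 4.1 Sample complexity of Sweep

We do not assume that $\theta\in I$. Let $\theta_I$ be the point of $I$ nearest to $\theta$.

LEMMA 3. *Let $w\ge\max(1,\eta)$. Then* Sweep *uses $O(w/\eta+w\lambda/\eta^2)$ samples, and for every $t\ge\eta$,*
$$\Pr[|\hat\theta-\theta_I|>t]\le2\exp\big(-\max(\lambda t^2/\eta^2,\ t/24)\big).$$

PROOF. The sample count is immediate. Let $\Delta=w/r$, so that $\Delta\le\min(t/2,\ \eta^2/(48\lambda))$. It suffices to bound each tail by $\exp(-t^2/(48\Delta))$. We treat the upper tail. The lower tail follows by replacing $X_i,x_i,\theta$ with $1-X_i,-x_i,-\theta$.

Put $u=\theta_I$. The event $\hat\theta>u+t$ is empty unless $u+t\in I$, in which case $\theta\le u$. Since $\mu$ is increasing, the event implies $S\ge\mu(u+t)$.

By (3), $X_i\in[0,1]$ has mean at most $\sigma(u-x_i)$. Convexity gives
$$\mathrm E[e^{tX_i}]\le1+(e^t-1)\sigma(u-x_i)=\exp\big(\psi(u+t-x_i)-\psi(u-x_i)\big).$$
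Markov's inequality and the monotonicity of $\mu$ now yield
$$\ln\Pr[S\ge\mu(u+t)]\le\int_0^t\mu(u+s)\,ds-t\mu(u+t)\le-\frac t2\big(\mu(u+t)-\mu(u+t/2)\big). \tag{6}$$

Choose an interval $I'\subseteq I$ of length $\rho=\max(1,t/2)$ containing $[u+t/2,u+t]$. Since $\rho\ge\Delta$, it contains at least $\rho/(2\Delta)$ of the points $x_i$. For each of them, the interval $[u+t/2-x_i,\ u+t-x_i]$ meets $[-1,1]$ in length at least $\min(1,t/2)$. On $[-1,1]$ we have $\sigma'\ge1/6$. Hence
$$\mu(u+t)-\mu(u+t/2)\ge\frac{\rho}{2\Delta}\cdot\frac{\min(1,t/2)}6=\frac t{24\Delta}.$$
Substituting this into (6) completes the proof. □

### 4.2 Sample complexity of Funnel

The first term of the cost in Lemma 3 dominates when $\eta\ge\lambda$, and the second dominates when $\eta<\lambda$. The two parts of Funnel's schedule correspond to these two cases.

THEOREM 4. Funnel *uses at most $k$ rounds and $O(N_k)$ samples. It returns a $(1\pm\epsilon)$-approximation of $d$ with probability at least $1-\delta$.*

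PROOF. There are $J+h\le k$ rounds. If $h>0$, then $q\ge3$ and $q^h\ge\phi(k-J,N)$. Indeed, equality holds when $h=k-J$, and otherwise $q^h=3^N\ge e^N$. Thus (2) with $j=J$ gives $y_{J+h}\ge\ell$, also when $h=0$. So the first interval contains $\theta$.

By Lemma 3, the probability that some round loses $\theta$ is at most $\sum_{i\ge1}2\delta^{i+1}\le\delta$. If no round does, the final error in $\theta$ is at most $y_0/2=\epsilon/2$, and the output lies in $(1\pm\epsilon)d$.

Up to a constant factor, the round with index $i$ costs
$$\frac{y_i}{y_{i-1}}+\frac{(i+1)\Lambda y_i}{y_{i-1}^2}.$$
For $i\le J$, this equals $2Nz_{i-1}/\Lambda+4(i+1)2^{-i}N$. The numbers $z_0,\dots,z_{J-1}$ are below $\Lambda$ and at least double at each step. Hence these rounds cost $O(N)$ in total.

Rounds with $i>J$ exist only if $z_J\ge\Lambda$. Then $y_{i-1}\ge2^{i-1}\Lambda$, so each such round costs $O(q)$. Their total cost is $O(hq)=O(N)$. □

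### 4.3 Sample complexity of Multiscale

For $k\le2$ we have $\overline N_k=N_k$, so Theorem 4 already gives the bound on expected cost.

THEOREM 5. *For $k\ge3$,* Multiscale *uses at most $k$ rounds and has expected cost $O(\overline N_k)$. It returns a $(1\pm\epsilon)$-approximation of $d$ with probability at least $1-\delta$.*

PROOF. There are $h+2\le k$ rounds. By (2) for $j=1,2$, together with (4) and (5),
$$W\ge2z_1\ge2,\qquad W/z_1\le2N,\qquad W\Lambda/z_1^2\le N,\qquad \ell\le\phi(k-2,N)W. \tag{7}$$
As in Theorem 4, it follows that the first interval contains $\theta$.

*Correctness.* Condition on any outcome of Step 2. Except with probability $\sum_{s\ge0}2\delta^{s+3}\le\delta/3$, we have $|\hat\theta_s-\theta_{I_s}|\le\eta_s$ for all $s$. If $s$ is then accepted, $\theta_{I_s}$ is not an endpoint of $I_s$, so it equals $\theta$. Thus $\theta\in K$. Given this, Step 5 fails with probability at most $2\delta^2\le2\delta/3$.

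*Cost of Steps 2 and 3.* Step 2 costs $O(hq)=O(N)$. Up to a constant factor, Step 3 costs
$$(s^*+1)\frac W{z_1}+\frac{W\Lambda}{z_1^2}\sum_{s\ge0}(s+3)2^{-s}.$$
By (7), the second term is $O(N)$, and so is the first if $s^*=0$. If $s^*>0$, then $(s^*+1)W\le2^{s^*}W<96N$.

*Cost of Step 5.* This is $O(|K|\Lambda/\epsilon^2)=O(|K|N/z_1)$. It remains to prove that $\mathrm E|K|=O(z_1)$.

An iteration of Step 2 increases the distance from $\theta$ to $I$ by at most
$$\xi_y=\max(0,\ |\hat\theta-\theta_I|-y/2),$$
where $\hat\theta$ is the output of Sweep in that iteration. Conditionally on the past, Lemma 3 gives $\Pr[\xi_y>t]\le2e^{-y-4t}$ for $t\ge0$. Hence $\mathrm E[e^{\xi_y}]\le1+e^{-y}$, again conditionally. The distance $\xi$ from $\theta$ to $I$ at the end of Step 2 therefore satisfies
$$\mathrm E[e^\xi]\le\prod_{i\ge0}\big(1+e^{-2\cdot3^i}\big)\le2.$$

Suppose that $\xi\le2^sW$ and $|\hat\theta_s-\theta_{I_s}|\le2^sW$. Then $\theta\in I_s$, and $\hat\theta_s$ is within $2.5\cdot2^sW$ of the center of $I_s$. So $s$ is accepted. By Markov's inequality and Lemma 3, scale $s$ is thus rejected with probability at most $4\exp(-2^sW/24)$. Consequently,
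$$\mathrm E|K|\le2z_1+\sum_{s\ge1}2^{s+3}z_1e^{-2^{s-1}W/24}+4\ell e^{-2^{s^*}W/24}.$$
The sum is $O(z_1)$. Since $\ell\le e^NW$ and $2^{s^*}W/24\ge N+W/48$, the last term is at most $4We^{-W/48}=O(1)$. □

## 5. LOWER BOUNDS

In this section we show that Funnel and Multiscale are optimal. We treat two settings together. In both, the algorithm knows $n$ and accesses the graph only through samples.

* **Setting A.** The graph is connected, and samples come from the distributions $\mathcal D_c$. We also allow $c=0$ and uniform samples.
* **Setting B.** The graph may be disconnected. Each request specifies a nonnegative function $\omega$ on isomorphism types of rooted connected graphs. A node $v$ is drawn with probability proportional to the value of $\omega$ on its component rooted at $v$, and the whole component is revealed. Nothing is returned if all weights vanish.

### 5.1 Reduction to a coin game

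In the *coin game* there is an unknown real number $\theta$. A query $x\in\mathbb R$ returns an independent bit that equals 1 with probability $\sigma(\theta-x)$. A strategy *fails* if its output is farther than $\alpha=4\epsilon$ from $\theta$.

Let $H$ be the least even integer that is at least $2U$.

LEMMA 6. *Let $N_0\ge1$, and let $n$ be a multiple of $3(H+1)$ that is sufficiently large in terms of $U,\epsilon,\delta,N_0$. Suppose that, in either setting, a $k$-round algorithm with fixed budget (respectively, expected cost) $N_0$ solves the problem on $n$-node graphs. Then there are an interval $I_0$ of length at least $\ell/2$ and a randomized $k$-round strategy such that, for all $\theta\in I_0$, the strategy fails with probability at most $3\delta^{30}$ and has fixed budget (respectively, expected cost) $O(N_0)$.*

PROOF. Put $\gamma=\delta^{30}$. Run 601 copies of the algorithm in parallel and take the median. Since $4\delta(1-\delta)\le\delta^{1/10}$ for $\delta\le1/3$, the failure probability is at most $(4\delta(1-\delta))^{300}\le\gamma$.

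Abort before any round that would bring the number of samples above a cap $Q$. Take $Q=601N_0$ for a fixed budget and $Q=601N_0/\gamma$ for expected cost. By Markov's inequality, the failure probability is now at most $2\gamma$.

*The graphs.* For $t$ a multiple of $3(H+1)$ with $0<t<n$, let $G_t$ have $t$ *heavy* nodes of degree $H$ and $n-t$ *light* nodes of degree 2. In Setting A, take a connected $H$-regular circulant graph on $t$ nodes and subdivide one edge $n-t$ times. In Setting B, take disjoint copies of $K_{H+1}$ and $K_3$. Name the nodes by a uniformly random permutation.

The average degree $d$ of $G_t$ satisfies $\ln\frac t{n-t}=g(d)$, where
$$g(d)=\ln\frac{d-2}{H-d}.$$
On $[4L,U]$, the derivative of $g$ with respect to $\ln d$ is $\frac d{d-2}+\frac d{H-d}\in[1,3]$. Hence $I_0=g([4L,U])$ has length at least $\ln(U/(4L))\ge\ell/2$.

Every $\theta\in I_0$ is within $\beta$ of some $\theta'=\ln\frac t{n-t}\in I_0$, where $\beta\to0$ as $n\to\infty$. For this $t$, we have $\min(t,n-t)\ge2n/H$.

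*The simulation.* Any request gives all heavy nodes one weight $\omega_1$ and all light nodes one weight $\omega_0$. These weights do not depend on $t$. If both are positive, the sample is heavy with probability $\sigma(\theta'-x)$, where $x=\ln(\omega_0/\omega_1)$. The strategy queries $x$ to choose the type. If a weight is zero, no query is needed. The strategy then presents a node of the chosen type, or a component in Setting B, with uniformly random unused names.

This simulation can be coupled with a real run on $G_t$ so that the two agree unless a coin differs or the real run repeats a node (a component in Setting B). They disagree with probability at most
$$Q\beta+\frac{Q^2(H+1)}{\min(t,n-t)},$$
which is at most $\gamma$ for large $n$. Disagreement adds at most $\gamma Q=O(N_0)$ to the expected cost.

Finally, the strategy clips the estimate to $[4L,U]$ and applies $g$. A $(1\pm\epsilon)$-approximation gives error at most $3\ln\frac1{1-\epsilon}+\beta\le4\epsilon$ for large $n$. □

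For a deterministic strategy $A$, let $\mathrm{fail}(A,I)$ and $\mathrm{cost}(A,I)$ be its failure probability and expected number of queries when $\theta$ is uniform in $I$. Let $P_\theta(T)$ be the probability of a transcript $T$, and let $A_T$ be the continuation of $A$ after $T$.

For a single query $x$ and $s>0$, the KL divergence of the answer under $\theta$ from the answer under $\theta+s$ is
$$\kappa(\theta)=\int_0^s(s-u)\,\sigma'(\theta+u-x)\,du.$$
Since $\sigma'\le1/4$ and $\int\sigma'=1$,
$$\kappa(\theta)\le s^2/8,\qquad\int_{\mathbb R}\kappa(\theta)\,d\theta=s^2/2. \tag{8}$$

### 5.2 The early rounds

We first remove any number of initial rounds at once. The loss in failure probability is a constant factor that does not depend on how many rounds are removed.

LEMMA 7. *Let $A$ be a deterministic $k$-round strategy with $\mathrm{cost}(A,I)\le C$, where $C>0$. Let $0\le h<k$ and $W\ge1$, and suppose that $|I|\ge12W\phi(h,11C)$. Then there are a transcript $T$ of the first $h$ rounds and an interval $K$ of length $W$ with*
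$$\mathrm{fail}(A_T,K)\le17\,\mathrm{fail}(A,I),\qquad \mathrm{cost}(A_T,K)\le17C.$$

PROOF. Build a tree of transcripts as follows. A node whose next round has $m$ queries gets $m+1$ children. In the $i$th child, for $0\le i\le m$, the $i$ smallest queries are answered 1 and the others 0. Nodes at depth $h$ are leaves. An earlier node is made a leaf, and called *stopped*, if its next round would bring the number of queries above $11C$.

By induction using (5), the tree has at most $\Phi=\phi(h,11C)$ leaves. The total number of queries at its internal nodes is one less than the number of leaves.

Each $\theta\in I$ selects a leaf $T(\theta)$ by answering 1 exactly when $x<\theta$. The values that select a given leaf form an interval, and no query on the path to that leaf lies in the interior of this interval. Define
$$f(\theta)=\sum_xe^{-|\theta-x|},$$
where the sum is over the queries on the path selected by $\theta$. Then $f$ is convex on each such interval, and $\int_If\le2\Phi$. Moreover,
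$$P_\theta(T(\theta))=\prod_x\sigma(|\theta-x|)\ge e^{-f(\theta)}.$$

Discard the values with $f>1$, which have measure at most $2\Phi$. Next discard the values that select stopped leaves. Each remaining such value has expected cost at least $11C/e$, so together they have measure at most $e|I|/11\le|I|/4$.

By convexity, what is left is a union of at most $\Phi$ intervals, each belonging to one leaf. Cut them into pieces of length $W$, wasting at most $\Phi W$. Since $2\Phi+\Phi W\le|I|/4$, the pieces cover at least half of $I$.

Throughout a piece $K$, its transcript $T$ has probability at least $1/e$. Hence the averages over pieces of $\mathrm{fail}(A_T,K)$ and $\mathrm{cost}(A_T,K)$ are at most $2e\,\mathrm{fail}(A,I)$ and $2eC$. By Markov's inequality, some piece is within three times both bounds. Finally, $6e<17$. □

### 5.3 The late rounds

The next lemma removes a single round. It allows the true parameter to be one under which the observed answers are unlikely. This is the source of the squaring in (4).

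LEMMA 8. *Let $A$ be a deterministic strategy with $m$ queries in its first round. Let $I=[a,a+w]$ with $w\ge2B>0$. Draw $u$ uniformly from $[a,a+w-B]$, and draw first-round answers $T$ from $P_u$. There is a function $Z=Z(u,T)\ge0$ with $\mathrm E[Z]\le1+mB^2/w$ such that*
$$\mathrm{fail}(A,I)\ge\tfrac12\,\mathrm E\big[e^{-Z}\,\mathrm{fail}(A_T,[u,u+B])\big].$$

PROOF. Let $Y=\ln(P_u(T)/P_{u+B}(T))$ and $Z=\max(Y,0)$. By (8),
$$\mathrm E[Y]\le\frac{mB^2}{2(w-B)}\le\frac{mB^2}w.$$
Since $Z\le Y+e^{-Y}$ and $\mathrm E[e^{-Y}]=1$, the bound on $\mathrm E[Z]$ follows.

The function $\theta\mapsto P_\theta(T)$ is log-concave. So for every $\theta\in[u,u+B]$,
$$P_\theta(T)\ge\min\big(P_u(T),P_{u+B}(T)\big)=e^{-Z}P_u(T).$$
Summing over $T$ gives, for each $u$,
$$\mathrm{fail}(A,[u,u+B])\ge\mathrm E_T\big[e^{-Z}\,\mathrm{fail}(A_T,[u,u+B])\big].$$
A uniform point of the random interval $[u,u+B]$ has density at most $1/(w-B)\le2/w$ on $I$. Hence the average of the left side over $u$ is at most $2\,\mathrm{fail}(A,I)$. □

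LEMMA 9. *If $A$ is a deterministic one-round strategy with $m$ queries and $|I|=w\ge6\alpha$, then $\mathrm{fail}(A,I)\ge\frac18\exp(-9m\alpha^2/w)$.*

PROOF. No output is correct for both $\theta$ and $\theta+3\alpha$. By Theorem 2, the failure probabilities at these two points sum to at least $\frac12\exp(-\mathrm{KL}(P_\theta\|P_{\theta+3\alpha}))$.

Integrate over the $\theta$ for which both points lie in $I$. These form an interval of length at least $w/2$, on which the average divergence is at most $9m\alpha^2/w$ by (8). Jensen's inequality gives $2w\,\mathrm{fail}(A,I)\ge\frac w4\exp(-9m\alpha^2/w)$. □

### 5.4 Sample complexity of an arbitrary estimator

THEOREM 10. *Let $n$ be a multiple of $3(H+1)$ that is sufficiently large in terms of $U,\epsilon,\delta$. In either setting, consider a $k$-round algorithm that returns a $(1\pm\epsilon)$-approximation with probability $1-\delta$ on all $n$-node graphs with $d\in[L,U]$. Its fixed budget must be $\Omega(N_k)$, and its expected cost must be $\Omega(\overline N_k)$.*

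PROOF. Let $N_0$ be the budget or the expected cost. We may assume $N_0\le\lceil\ell\Lambda/\epsilon^2\rceil$, since this is an upper bound on $N_k$ and $\overline N_k$. So the threshold for $n$ in Lemma 6 depends only on $U,\epsilon,\delta$. Also, $N_0\ge1/3$, because an algorithm that draws no sample with probability above $2/3$ cannot succeed on two graphs with disjoint sets of correct outputs. At the cost of a constant factor, assume $N_0\ge1$.

Let $C=O(N_0)$ be the budget or expected cost of the strategy from Lemma 6. Since $|I_0|\ge\ln4>3\alpha$, the interval $I_0$ contains two points at distance $3\alpha$. Theorem 2, the chain rule for divergence, and (8) give
$$6\delta^{30}\ge\tfrac12\exp(-9C\alpha^2/8).$$
Hence $C\ge\Lambda/\epsilon^2$.

By Markov's inequality, we can fix the random seed to obtain a deterministic strategy $A$ with $\mathrm{fail}(A,I_0)\le9\delta^{30}$ and $\mathrm{cost}(A,I_0)\le3C$. In the fixed-budget case, $A$ still makes at most $C$ queries.

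Put $N=51C$ and $M=\lceil384N\rceil$. We claim that $M$ satisfies all the required inequalities (2), which proves the theorem. Suppose not, and let $j$ be the least index with
$$\ell>\phi(k-j,M)\,z_j(M). \tag{9}$$
In the expected-cost case, $j\le2$.

If $j>1$, the minimality of $j$ and (5) give $z_j(M)<(1+M)z_{j-1}(M)$. By (4), this implies $2^{j-2}\le z_{j-1}(M)<2\Lambda$. In all cases, therefore,
$$j-1\le3\Lambda. \tag{10}$$

Let $b=N/\Lambda$, $w_0=\alpha$, and $w_{i+1}=2^ib\,w_i^2$. Then $w_1=b\alpha^2\ge16$ and $w_{i+1}\ge2w_i$. Solving the recurrence,
$$w_j=\frac{(2b\alpha)^{2^j}}{2^{j+1}b}\le2z_j(8N)\le\frac{z_j(M)}{24}.$$
By (9), $|I_0|\ge\ell/2\ge12w_j\,\phi(k-j,33C)$. Lemma 7 now provides a deterministic $j$-round strategy $A'$ and an interval $K$ of length $w_j$ with
$$\mathrm{cost}(A',K)\le N,\qquad\mathrm{fail}(A',K)\le153\,\delta^{30}<e^{-23\Lambda}. \tag{11}$$

*Fixed budget.* Here $A'$ never makes more than $N$ queries. Let $R_i$ be the infimum of the failure probability over deterministic $i$-round strategies with budget $N$ and intervals of length $w_i$. Lemma 9 gives $R_1\ge\frac18e^{-9\Lambda}$. Lemma 8 and Jensen's inequality give
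$$R_{i+1}\ge\tfrac12\exp\big(-1-Nw_i^2/w_{i+1}\big)R_i=\tfrac1{2e}\exp(-2^{-i}\Lambda)\,R_i.$$
Using (10), we get $R_j\ge\frac18(2e)^{1-j}e^{-10\Lambda}\ge e^{-18\Lambda}$. This contradicts (11).

*Expected cost.* If $j=1$, then $A'$ makes a fixed number of queries, at most $N$. The bound on $R_1$ again contradicts (11).

If $j=2$, the first round of $A'$ has at most $N$ queries. Let $m(T)$ be the size of its second round after answers $T$. Apply Lemma 8 with $w=w_2$ and $B=w_1$. The density of $u$ is at most twice the uniform density on $K$, so $\mathrm E[m(T)]\le2N$. Lemma 9 and Jensen's inequality give
$$\mathrm{fail}(A',K)\ge\tfrac1{16}\,\mathrm E\big[e^{-Z-9m(T)\alpha^2/w_1}\big]\ge\tfrac1{16}\,e^{-1-\Lambda/2-18\Lambda}\ge e^{-23\Lambda}.$$
This also contradicts (11). □

Theorems 4, 5, and 10 together prove Theorem 1.

## 6. EXPLICIT BOUNDS

In this section we solve (2) in the main cases and compare the result with (1).

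COROLLARY 11. *Under the assumptions of Section 1, the following hold.*

*(a) For fixed $k$, with constants depending on $k$,*
$$N_k=\Theta\Bigg(\frac\Lambda{\epsilon^2}+\sum_{j=1}^k\Big(\frac{\ell\,\Lambda^{2^j-1}}{\epsilon^{2^j}}\Big)^{1/(2^j-1+k-j)}\Bigg).$$
*The same formula, restricted to the terms with $j\le2$, gives $\overline N_k$.*

*(b) If $\ell\le\Lambda/\epsilon^2$, then uniformly in $k$,*
$$N_k=\Theta\Big(\frac\Lambda{\epsilon^2}+\frac\Lambda\epsilon\Big(\frac\ell\epsilon\Big)^{1/(2^k-1)}\Big),$$
*and $\overline N_k=\Theta(\Lambda/\epsilon^2)$ for all $k\ge3$.*

*(c) If $k\ge1+\log_2\ell$, then both $N_k$ and $\overline N_k$ are $\Theta(\Lambda/\epsilon^2+\log\ell)$.*

PROOF. For (a), use $(N/k)^h\le\phi(h,N)\le(2N)^h$ for $h\le k$, and solve each inequality (2) for $N$.

For (b), the inequalities with $j<k$ hold for every $N\ge\Lambda/\epsilon^2$, because their right sides are at least $1+N\ge\ell$. The remaining inequality is $z_k(N)\ge\ell$. It is not required in the definition of $\overline N_k$ when $k\ge3$.

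For (c), the inequality with $j=1$ implies $\ell\le Ne^N$, so $N=\Omega(\log\ell)$. Conversely, $\phi(h,N)\ge2^{\min(h,N)}$ and $z_j\ge2^{j-1}$. So every right side of (2) is at least $2^{\min(k-1,N)}$, which is at least $\ell$ once $N\ge\log_2\ell$. □

By the weighted AM–GM inequality, part (a) gives $N_2=O(\Lambda/\epsilon^2+\ell\Lambda)$. Thus two rounds of Funnel always stay within the bound (1).

For $L=1$, $\delta=1/U$, and constant $\epsilon$, the bound (1) is $O(\log^2U)$. Part (b) gives optimal fixed budgets of order $(\log U)^{4/3}$, $(\log U)^{8/7}$, and $(\log U)^{16/15}$ for two, three, and four rounds. A fixed budget of $O(\log U)$ is achievable exactly when $k\ge\log_2\log\log U-O(1)$. In expectation, three rounds achieve $O(\log U)$ and two do not.

## 7. CONCLUSIONS

We determined, up to absolute constants, how many smoothed degree samples are needed to estimate the average degree in a given number of rounds. A fixed budget must satisfy $k$ separate constraints, while only the first two apply to expected cost.

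Our analysis assumes exact, independent samples, and Sweep uses many different values of $c$. When samples come from random walks, each value may need its own burn-in. The optimal tradeoff when the number of distinct values of $c$ is also limited remains open.
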